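## NONNEGATIVE POLYNOMIAL OPTIMIZATION OVER UNIT SPHERES AND A SUBEXPONENTIAL APPROXIMATION SCHEME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximization of a form of fixed degree $d\ge3$ with nonnegative coefficients over one or several unit spheres of dimension at most $n$. Zhou, Caccetta, Teo, and Wu obtained the approximation bound $n^{-(d-2)/2}$ in polynomial time. The best later tradeoff known to us needs time exponential in $n$ to reach a constant bound. We give a deterministic algorithm which, for fixed $d$ and all large $n$, has approximation bound $1-(\log n)^{-1/100}$. Its running time is $\exp(\exp((\log n)^{9/10}))$ times a polynomial in the input size. Thus these problems have an approximation scheme in time $\exp(n^{o(1)})$. The algorithm does not run in polynomial time.

**Key words.** nonnegative polynomial optimization, relative entropy, approximation scheme

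**AMS subject classifications.** 90C26, 68W25, 15A69

### 1. Introduction

Maximizing a form over unit spheres is the optimization problem behind the best rank-one approximation of a tensor. Let $f_{\mathcal B}$ be a form of degree $d$, let $G_{\mathcal C}$ be a form of bidegree $(d_1,d_2)$ with $d_1+d_2=d$, and let $F_{\mathcal A}$ be a $d$-linear form, all with nonnegative rational coefficients. Following [10], we consider

$$(P^1)\qquad \max\{f_{\mathcal B}(x):\|x\|=1\},$$
$$(P^2)\qquad \max\{G_{\mathcal C}(x,y):\|x\|=\|y\|=1\},$$
$$(P^d)\qquad \max\{F_{\mathcal A}(x^1,\dots,x^d):\|x^1\|=\dots=\|x^d\|=1\}.$$

Throughout, $d\ge3$ is fixed and $n$ is the largest dimension of the vectors. All three problems are NP-hard [10].

**Definition 1.1.** An algorithm has *approximation bound* $C\in(0,1]$ if it always returns a feasible point whose value is at least $C$ times the maximum.

Zhou, Caccetta, Teo, and Wu [10] obtained the bound $n^{-(d-2)/2}$ from a convex relaxation. For coefficients of either sign, see [5, 8]. The strongest guarantee we know for all nonnegative forms is due to Bhattiprolu, Ghosh, Guruswami, Lee, and Tulsiani [2], who achieve $\Omega((k/n)^{(d-2)/4})$ in time $n^{O(k)}$. Barak, Kelner, and Steurer [1] give a quasi-polynomial algorithm whose error is additive, relative to the spectral norm of a matrix representation; see also [4]. That norm can exceed the optimum by a power of $n$ [2]. For the special quartic forms defining matrix $2\to4$ norms, Jeronimo, Wu, and Xu [6] obtain the bound $1-\varepsilon$ in time $n^{O(\sqrt n/\varepsilon)}$, without any sign assumption.

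TABLE 1. *Approximation bounds for fixed $d$ and large $n$.*

| Reference | Running time | Approximation bound |
|---|---|---|
| [10] | polynomial | $n^{-(d-2)/2}$ |
| [2] | polynomial | $\Omega(n^{-(d-2)/4})$ |
| [2] | $\exp(n^{o(1)})$ | $n^{-(d-2)/4+o(1)}$ |
| Theorem 3.2 | $\exp(n^{o(1)})$ | $1-(\log n)^{-1/100}$ |

**Contributions.** In section 2, we rewrite the three models in terms of probability distributions on their monomials. This is the familiar entropy duality for Brascamp–Lieb type inequalities [3].

In section 3, we present the algorithm. It searches for a distribution that short arithmetic programs cannot distinguish from an optimal one. Such a distribution exists by the boosting argument of Trevisan, Tulsiani, and Vadhan [9].

In section 4, we prove that every such distribution is nearly optimal, which is the new part of the paper. We also use the simulation lemma of Jetchev and Pietrzak [7], and the use of entropy to control conditioning is in the spirit of [1]. All the statements we need are proved below.

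We end with some notation. Logarithms are natural, $H$ is entropy, and $D(\nu\|q)=\sum\nu\log(\nu/q)$. Operations on vectors are coordinatewise. For $\nu\ge0$ we write $\nu(h)=\sum\nu h$, $|\nu|=\sum\nu$, and $\nu(\cdot|A)$ for the normalized restriction to a set $A$. Implied constants depend only on $d$, and $n$ is assumed to be large in terms of $d$.

### 2. Entropy reformulation

In this section, we put the three models in a common form. Each maximizes
$$f(x)=\sum_t w_t\prod_{a\in t}x_a,\qquad w_t>0,$$
where the variables are divided into blocks and each block lies on a unit sphere. A *term* $t$ is a list of $d$ variables, called its *legs* and counted with multiplicity. Exactly $d_j$ legs lie in block $j$. Put
$$N=n^d,\qquad L=\log N,\qquad K=d/2 .$$
There are at most $N$ terms, and $f_{\max}\ge d^{-d/2}\max w$. We delete the terms with $w_t<N^{-2}\max w$, which changes $f_{\max}$ by a factor $1-O(1/N)$. We then delete unused variables.

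For a vector $h$ on the variables, $\langle h\rangle_t$ is its average over the legs of $t$. For a vector $\nu$ on the terms, its *marginal* $\bar\nu$ is defined by $\bar\nu(h)=\nu(\langle h\rangle)$. A probability vector $\nu$ gives the feasible point
$$x(\nu)_a=\sqrt{(d/d_j)\,\bar\nu(a)}\qquad(a\text{ in block }j).$$
Let $F$ be the maximum of $f(\sqrt y)$ over probability vectors $y$. Define
$$\ell_\nu(t)=\log\frac{F\nu(t)}{w_t}-K\langle\log\bar\nu\rangle_t,\qquad \ell(\nu)=\nu(\ell_\nu),$$
$$B(\nu,q)=D(\nu\|q)-K\,D(\bar\nu\|\bar q).$$

**Lemma 2.1.** (i) *Every probability vector $\nu$ satisfies*
$$e^{-\ell(\nu)}\le\nu(e^{-\ell_\nu})\le f(x(\nu))/f_{\max}\le1 .$$
(ii) *There is a probability vector $\mu$ with $\ell_\mu=0$ on its support. For every positive probability vector $q$, we have $\mu(\ell_q)=-B(\mu,q)$.*

*Proof.* The maximum of $f$ is attained at a nonnegative point. Optimizing the block masses of $y$ gives $F=f_{\max}\prod_j(d_j/d)^{d_j/2}$. Hence
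$$\nu(e^{-\ell_\nu})\le f(\sqrt{\bar\nu})/F=f(x(\nu))/f_{\max},$$
and Jensen's inequality completes (i). Let $y$ attain $F$, and put $\mu(t)=w_t\prod_{a\in t}\sqrt{y_a}/F$. Then $0\le\ell(\mu)=-KD(\bar\mu\|y)$. So $\bar\mu=y$ and $\ell_\mu=0$. Averaging $\ell_q-\ell_\mu$ under $\mu$ gives the last assertion. □

For $\rho\ge0$ on the terms and $y\ge0$ on the variables, define the *lift* $\rho\star y=\rho\,\langle y/\bar\rho\rangle$, with the convention $x/0=0$. Its sum is at most $|y|$, with equality if $y$ is supported where $\bar\rho>0$.

**Lemma 2.2.** *Let $\sigma$ be a probability vector supported in $U\cap\operatorname{supp}\bar\rho$, and let $\pi\ge0$ be positive on $\operatorname{supp}\rho$. Put $\nu'=\rho\star\sigma$ and $q'=\pi\star y$. Then*
$$\sum\nu'\log\frac{q'/\pi}{\nu'/\rho}\ge\sum\sigma\log\frac{y/\bar\pi}{\sigma/\bar\rho},\qquad 
\sum\nu'\log\frac{\nu'}{\rho\langle1_U\rangle}\le\sum\sigma\log\frac{\sigma}{\bar\rho}.$$

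*Proof.* Apply the log-sum inequality to the legs of each term $t$, multiply by $\rho(t)$, and sum. □

### 3. An algorithm for the entropy reformulation

In this section, we describe the algorithm and reduce its analysis to one inequality. We use the parameters
$$\lambda=(\log L)^2,\quad m=L^{0.16},\quad b=L^{0.2},\quad r=L^{0.48},\quad \Gamma=L^{0.5},\quad c=L^{0.7},$$
$$\delta=e^{-\lambda},\quad \tau=e^{-4c},\quad T=e^{3c}/\delta,\quad \xi=\frac{c}{6L},\quad k_l=\exp\big(L^{0.85}+32c(m-l)\big).$$
They are rounded so that $m$, $r$, $1/\delta$, and $e^c$ are integers.

**3.1. Programs and calibration.** A *program* is a list of rational vectors, each indexed by the terms or by the variables. It starts with $w$ and the uniform distribution on the terms. An *instruction* appends one of the following:

- a unit vector or an all-one vector;
- the sum, difference, product, quotient, or comparison indicator of two earlier vectors;
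- a constant vector whose value is the sum of an earlier vector;
- the marginal of an earlier vector, or its average or product over legs.

A rational constant with $O(L)$ bits costs $O(L)$ instructions.

A *$k$-extension* of a program $\mathcal P$ is a vector obtainable by appending at most $k$ instructions. It is a *$k$-test* if its entries lie in $[0,1]$. A *predictor* is a nonnegative vector on the terms with sum at most 1.

A *state* $(\nu,q,\mathcal P)$ consists of an arbitrary probability vector $\nu$ and a predictor $q$ occurring in $\mathcal P$. It is *$k$-calibrated* if $|q|=1$, $q\ge N^{-3}$, and $|\nu(h)-q(h)|\le\tau$ for all $k$-tests $h$.

**Lemma 3.1** (cf. [7, 9]). *Let $k\ge e^{2c}$ and let $(\nu,q_0,\mathcal P)$ be a state. Each of the following can be obtained by appending at most $k\tau^{-3}$ instructions.*

(i) *A $k$-calibrated state $(\nu,q,\mathcal P')$ with $D(\nu\|q)\le D(\nu\|q_0)+1/N$.*

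(ii) *Given a random pair $(t,u)$, where $t$ has law $\nu$ and $u$ takes at most $e^c$ values, vectors $\phi(u|\cdot)\ge N^{-2}$ with $\sum_u\phi(u|t)=1$ such that*
$$\Big|\mathbf E\,h_u(t)-\sum_{t,u}\nu(t)\phi(u|t)h_u(t)\Big|\le\tau$$
*for all tests $(h_u)$ that together need at most $k$ further instructions.*

*Proof.* For (i), distribute any missing mass of $q_0$ uniformly, and mix with the uniform distribution with weight $N^{-2}$. The result $q$ has $D(\nu\|q)\le3L$. While some $2k$-test of the current program has $\nu(h)-q(h)>\tau/2$, multiply $q$ by $1+\frac\tau4(h-q(h))$. Since $\log(1+x)\ge x-x^2$ for small $x$, each update lowers $D(\nu\|q)$ by at least $\tau^2/16$. So there are at most $48L/\tau^2$ updates. Finally, mix with the uniform distribution as before. Testing $h$ and $1-h$ gives calibration.

For (ii), start with uniform $\phi$ and use the multipliers $1+\frac\tau4\big(h_u(t)-\sum_{u'}\phi(u'|t)h_{u'}(t)\big)$. The potential $-\mathbf E\log\phi(u|t)$ starts at no more than $c$ and decreases in the same way. Finally, mix with the uniform distribution with weight $1/N$. □

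The following theorem is proved in section 4.

**Theorem 3.1.** *If $(\mu,q,\mathcal P)$ is $k_0$-calibrated, then $B(\mu,q)\ge-O(\lambda^2L^{-0.02})$.*

**3.2. The approximation scheme.**

**Algorithm 3.1.**

**Step 0.** Delete the small terms as in section 2, and set $k=\lceil\exp(L^{0.87})\rceil$.

**Step 1.** Evaluate all programs with at most $k$ instructions. For each probability vector $q$ on the terms that occurs, compute $f(x(q))$ to relative accuracy $1/N$.

**Step 2.** Return the point $x(q)$ with the largest computed value.

**Theorem 3.2.** *Fix $d\ge3$ and suppose the coefficients are nonnegative. For all sufficiently large $n$, Algorithm 3.1 solves $(P^1)$, $(P^2)$, and $(P^d)$ with approximation bound*
$$1-(\log n)^{-1/100}.$$
*Its running time is at most $\exp(\exp((\log n)^{9/10}))$ times a polynomial in the input size.*

*Proof.* There are $(N+k)^{O(k)}$ programs, and an instruction multiplies bit lengths by at most $N^{O(1)}$. This gives the running time.

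Since $k_0\tau^{-3}\le k$, Lemma 3.1 shows that one of the programs gives a $k_0$-calibrated state $(\mu,q,\mathcal P)$. The vector $e^{2\ell_q}$ is proportional to an $O(1)$-extension. So the indicators of the sets $\{t:\ell_q(t)\le\ell_q(t_0)\}$ are $O(1)$-tests. As $|\ell_q|=O(L)$, it follows that
$$\ell(q)\le\mu(\ell_q)+O(L\tau)=-B(\mu,q)+O(L\tau).$$
Theorem 3.1 and Lemma 2.1(i) give the bound $1-O(\lambda^2L^{-0.02})\ge1-L^{-0.01}$, and $L\ge\log n$. □

Instances of bounded dimension can be handled by searching a net. Hence we have the following.

**Corollary 3.1.** *For fixed $d\ge3$ and $\varepsilon>0$, the three problems can be solved with bound $1-\varepsilon$ in time $\exp(n^{o(1)})$ times a polynomial in the input size. In particular, achieving this bound is not NP-hard unless every problem in NP can be solved in time $\exp(s^{o(1)})$ on inputs of size $s$.*

### 4. Analysis of calibrated states

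In this section, we prove Theorem 3.1. We repeatedly split $\mu$ into pieces, each with its own predictor, and follow the average of $B$. Lemma 4.1 does this in a simple way, but its error is small enough only at the end of the process. In the earlier rounds we use the fact that every leg carries weight $1/2$. A piece that gives information about exactly two legs costs essentially nothing, and any other number of legs produces a surplus.

**4.1. Refinements.** Fix a state $(\nu,q,\mathcal P)$. A *family* is a finite list of *pieces* $z$. Each has a weight $p_z$, a probability vector $\nu_z$, and a predictor $q_z$ with its program. The total weight, or *mass*, is at most 1. The *mean* of the family is $\sum p_z\nu_z$. A family with mean $\nu$ is a *refinement*.

The symbols $\mathbf P$ and $\mathbf E$ refer to choosing $z$ with weight $p_z$, then $t$ from $\nu_z$, then a uniformly random leg $a$ of $t$. Put
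$$i=\log\frac{\nu_z(t)}{\nu(t)},\quad v=\log\frac{q_z(t)}{q(t)},\quad \bar i=\log\frac{\bar\nu_z(a)}{\bar\nu(a)},\quad \bar v=\log\frac{\bar q_z(a)}{\bar q(a)}.$$
For a refinement, $\mathbf Ei=H(\nu)-\mathbf EH(\nu_z)$ and
$$B(\nu,q)-\mathbf EB(\nu_z,q_z)=\mathbf E[v-i]-K\mathbf E[\bar v-\bar i],\qquad \mathbf E\ell(\nu_z)-\ell(\nu)=\mathbf Ei-K\mathbf E\bar i.\tag{4.1}$$

For $\kappa\ge0$, let $V_k(\kappa)$ and $\bar V_k(\kappa)$ be the suprema of $\mathbf E[v-i-\kappa i]$ and $\mathbf E[\bar v-\bar i-\kappa\bar i]$ over refinements whose predictors are $k$-extensions. The pieces $(\nu\star\bar\nu_z,\ q\star\bar q_z)$ again form a refinement. So Lemma 2.2 gives $\bar V_k\le V_{k+O(1)}$.

**Lemma 4.1.** *Let $\epsilon>0$, let $s\ge0$ be an integer, and put $k(s)=L^{4s+1}$. Every state with $D(\nu\|q)\le3L$ satisfies*
$$B(\nu,q)+s\epsilon\,\ell(\nu)+K\bar V_{k(s)}(s\epsilon)\ge-\epsilon H(\nu)-3Ks/L^2 .$$

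*Proof.* For $s=0$, refining into point masses with exact predictors gives $\bar V_{k(0)}(0)\ge D(\bar\nu\|\bar q)$, which suffices.

Let $s\ge1$ and $\kappa=(s-1)\epsilon$. The numbers $V_k(\kappa)\in[0,3L]$ are nondecreasing in $k$. Hence some $k\le k(s)$ has $V_{k+2k(s-1)}(\kappa)\le V_k(\kappa)+L^{-2}$. Choose a refinement within $L^{-2}$ of $V_k(\kappa)$. We may assume $D(\nu_z\|q_z)\le L$, since the uniform predictor is available.

The objective is additive under composition of refinements. So the values $\bar V_{k(s-1)}(\kappa)$ of the pieces average at most $2L^{-2}$. Moreover,
$$\mathbf E[v-i]\ge\kappa\mathbf Ei-L^{-2},\qquad \mathbf E[\bar v-\bar i]\le s\epsilon\,\mathbf E\bar i+\bar V_{k(s)}(s\epsilon).$$
By (4.1), the left side of the assertion is at least $\mathbf E[B(\nu_z,q_z)+s\epsilon\,\ell(\nu_z)]-\epsilon\mathbf Ei-L^{-2}$. Now use $\ell(\nu_z)\ge0$ and the induction hypothesis. □

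A quantity is *negligible* if it is at most $L^{O(1)}\delta^{\Omega(1)}$. A statement holds *with high probability* (w.h.p.) if it fails on a set of negligible measure. The logarithms that we average below have second moment $L^{O(1)}$, because calibrated predictors are at least $N^{-3}$ and $\sum\nu\log^2\nu=O(L^2)$. For uncalibrated predictors only upper bounds are needed. Thus, by the Cauchy–Schwarz inequality, negligible events contribute negligibly to our expectations.

We use three simple facts.

- A statement that holds w.h.p. for the random leg holds w.h.p. for all legs of $t$.
- By Markov's inequality and Lemma 2.1(i), $\bar i\ge-\lambda$ and $\ell_{\nu_z}(t)\ge-\lambda$ w.h.p. in any refinement.
- If a piece is calibrated and $q'$ is a predictor in its program, then testing the exceptional sets gives
$$q_z(t)\ge\delta q'(t)\quad\text{and}\quad\bar q_z(a)\ge\delta\bar q'(a)\qquad\text{w.h.p.}\tag{4.2}$$

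**Lemma 4.2.** *Let $\sigma$ be a probability vector on the variables, let $y\ge0$ have $|y|\le1$, and let $R$ be a set with $\bar\rho(R)\le2/T$. Suppose $\bar\pi>0$ and $\bar\rho(h)\le\bar\pi(h)+2\tau$ for all tests $h$ computed from $y,\bar\pi,1_R$ by $O(L)$ instructions. Put $A=\{\sigma\le e^{3c}\bar\rho\}$. After removing a set of $\sigma$-measure $O(\delta)$ from $A$, we have*
$$\sum_{A}\sigma\log\frac{y/\bar\pi}{\sigma/\bar\rho}\le1-y(R)-\sigma(A)+O(\delta).$$

*Proof.* The set $R'=R\cup\{y>T\bar\pi\}$ has $\bar\rho(R')=O(1/T)$, so $\sigma(A\cap R')=O(\delta)$. Remove $R'$ from $A$. By $\log x\le x-1$, the sum is at most $\sum_{a\notin R'}\bar\rho y/\bar\pi-\sigma(A)$. Now use the test equal to $y/(T\bar\pi)$ off $R'$ and to $0$ on $R'$. □

**4.2. One round of refinement.** Fix $l<m$ and a $k_l$-calibrated state $(\nu,q,\mathcal P)$. Put
$$k'=k_{l+1},\qquad\kappa_l^*=(1-\xi)^lL^{-0.18}.$$
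Let $\Theta$ be a grid of $O(L)$ points from $c/(3L)$ to $1/(1+\kappa_l^*)$, with mesh at most $1/L$. For $\theta\in\Theta$, write $\kappa=(1-\theta)/\theta$. Then
$$1/\theta\le3L^{0.3},\qquad 1-\theta\ge\tfrac12L^{-0.18}.$$
In particular, $(1-\theta)b\gg\lambda$ and $(1-\theta)c\gg\Gamma$. Define the *score*
$$\psi_\theta=\theta v-i+(1-\theta)b=\theta\,[\,v-i-\kappa(i-b)\,].$$

*Good families.* A family is *$\theta$-good* if its mean is at most $\nu$, and $i\ge2c$ and $\psi_\theta\ge0$ on the support of every piece. For a program $\mathcal Q$ extending $\mathcal P$, let $M_\theta(\mathcal Q,k)$ be the supremum of the masses of $\theta$-good families whose predictors are $k$-extensions of $\mathcal Q$.

Start from $(\mathcal Q,k)=(\mathcal P,0)$. As long as doing so raises $\sum_\theta M_\theta$ by more than $\delta^2$, append at most $e^{27c}k'$ instructions to $\mathcal Q$ and add $e^{13c}k'$ to $k$. This stops after $O(L/\delta^2)<e^c$ steps.

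For the resulting $(\mathcal Q,k)$, choose $\theta$-good families $\mathcal F_\theta$ with mass within $\delta^2$ of $M_\theta$. Let $G_\theta$ be the set of terms where the mean of $\mathcal F_\theta$ is at least $\nu/2$. Let $G_\theta^-$ be this set for the preceding grid point, with $G_\theta^-=\emptyset$ for the first point.

*Stages.* Put $\alpha=\delta/(rK^r)$ and $\rho_1=\nu$. For each $\theta\in\Theta$ in increasing order, we perform $\lceil4\lambda/\alpha\rceil$ stages. Stage $u$ creates pieces in *generations* $0,\dots,r-1$, and $\rho_{u+1}$ is $\rho_u$ minus their mean. For a piece of stage $u$, put
$$\iota=\log(\nu_z/\rho_u),\qquad\bar\iota=\log(\bar\nu_z/\bar\rho_u).$$

Generation 0 consists of the measures $\alpha p_z\nu_z\rho_u/\nu$ for $z\in\mathcal F_\theta$, each written as a weight times a probability vector. The *seed* of such a piece is the predictor it had in $\mathcal F_\theta$.

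For any piece $z$, let $q_z^\circ$ be the $k'$-calibrated predictor obtained from its seed by Lemma 3.1(i). A variable is *small* for $z$ if $\bar\iota\le3c$, and *large* otherwise. A large variable is *weak* if
$$\theta\log(\bar q^\circ_z/\bar q)-\bar\iota+(1-\theta)b<-\Gamma .$$
A large variable is *lost* if it is weak or if $z$ is in generation $r-1$. Otherwise it is *kept*. Since $(1-\theta)c\gg\Gamma$, all kept variables lie in
$$R_z=\{\bar q_z^\circ\ge T\bar q\}.$$

Let $\beta_z=\bar\nu_z(\text{kept})$. If $\beta_z>0$, then $z$ has one child $z^+$ in the next generation, with
$$p_{z^+}=K\beta_zp_z,\qquad \nu_{z^+}=\rho_u\star\bar\nu_z(\cdot|\text{kept}),\qquad\text{seed}\quad q\star\bar q_z^\circ(\cdot|R_z).$$
We write $U_{z^+}$ for the set of variables kept by $z$. Note that $\bar\rho_u(U_{z^+})\le e^{-3c}$.

By induction, generation $g$ has mean at most $\alpha K^g\rho_u$. Generation 0 has mean at least $\alpha\rho_u/2$ on $G_\theta$. Hence, in every stage with parameter $\theta$,
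$$\rho_u-\rho_{u+1}\le\delta\rho_u,\qquad \rho_u\le\delta^2\nu\ \text{ on }G_\theta^-.\tag{4.3}$$

The measure left at the end forms the *final piece* $z=\infty$, with seed $q$. We regard it as one more stage, with the last value of $\theta$, after which the remainder is zero. All the pieces together form a refinement of $\nu$, and there are fewer than $e^c$ stages.

*Predictors.* We equip this refinement with predictors in two ways.

In **variant I**, put $\pi_u=q$ and $q_z=q_z^\circ$.

For **variant II**, apply Lemma 3.1(ii) to $\mathcal Q$ and the pair (term, stage), with test length $e^{15c}k'$. Call the resulting program $\mathcal Q'$, and put $\pi_u=q\sum_{u'\ge u}\phi(u'|\cdot)$. Generation 0 keeps its seeds. A child $z^+$ now has seed $\pi_u\star\bar q_z(\cdot|R_z)$, and the final piece has seed $\pi_u/|\pi_u|$. Each $q_z$ is obtained by $k'$-calibrating its seed in a program that also contains $q_z^\circ$. The weights, the vectors $\nu_z$, and the classes of variables are unchanged.

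Call a predictor *admissible* if it is a $(k+e^{13c}k')$-extension of $\mathcal Q'$. Each piece needs at most $2r$ calibrations of length $e^{12c}k'$. So every predictor that is a $2k'$-extension of the program of a piece is admissible. Also, the program of a piece is at most $e^{29c}k'$ longer than $\mathcal P$, whereas $k_l=e^{32c}k'$.

Calibration of $q$ therefore gives $\bar\rho_u(R_z)\le2/T$. In both variants it also gives
$$\rho_u(h)\le\pi_u(h)+2\tau\tag{4.4}$$
for the $O(L)$-tests of the program of any piece. Here variant I uses $\rho_u\le\nu$, and variant II uses Lemma 3.1(ii). Thus Lemma 4.2 applies to every piece.

**4.3. Pointwise estimates.** At the stage $u$ of the random piece, put
$$S=\frac{\rho_u(t)}{\nu(t)},\quad S'=\frac{\pi_u(t)}{q(t)},\quad\bar S=\frac{\bar\rho_u(a)}{\bar\nu(a)},\quad\bar S'=\frac{\bar\pi_u(a)}{\bar q(a)},$$
$$\gamma=\log(q_z/\pi_u)-\iota,\qquad\bar\gamma=\log(\bar q_z/\bar\pi_u)-\bar\iota .$$

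**Lemma 4.3.** *W.h.p. $S,S',\bar S,\bar S'\in[\delta,1]$. Moreover,*
$$B(\nu,q)-\mathbf EB(\nu_z,q_z)\ge\mathbf E[\gamma-K\bar\gamma]-\eta,$$
*where $\eta=K$ in variant I and $\eta$ is negligible in variant II.*

*Proof.* Consider any random stage $u\le u_*$, where $u_*$ is the final stage, with tail probabilities $s_j=\Pr(u\ge j)$. Then $\Pr(s_u\le x)\le x$. Comparison with $\int\log x\,dx$ gives
$$0\le\mathbf E\log s_u-(s_{u_*}-1)\le\mathbf E\big[1_{u<u_*}(s_u-s_{u+1})/s_u\big].\tag{4.5}$$
The variables $S$ and $\bar S$ are such tail probabilities, conditional on $t$ and on $a$ respectively.

By (4.1), the difference between $B(\nu,q)-\mathbf EB(\nu_z,q_z)$ and $\mathbf E[\gamma-K\bar\gamma]$ is
$$\mathbf E\log(S'/S)-K\mathbf E\log(\bar S'/\bar S).$$
In variant I, $S'=\bar S'=1$ and $\mathbf E\log(1/\bar S)\le1$, which proves the claim.

In variant II, $S'$ and $\bar S'$ are the corresponding tail probabilities under the simulated law $q(t)\phi(u|t)$. They are at least $N^{-2}$. Their distribution functions under the true and simulated laws differ by at most $2\tau$, and so do the two probabilities of the final stage.

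By (4.3), the right side of (4.5) is at most $\delta$ for $S$ and $\bar S$. For $S'$ and $\bar S'$, the jump $1_{u<u_*}(s_u-s_{u+1})$ is a test. Its true expectation is at most $\delta$, because each nonfinal stage has conditional probability at most $\delta$ and the jumps sum to at most 1. So its simulated expectation is at most $\delta+2\tau$. Separating the event $s_u<\sqrt\delta$ shows that the right side of (4.5) averages $O(\sqrt\delta)$ under the simulated law. Hence all four expected logarithms equal $p_\infty-1$ up to negligible errors. □

**Lemma 4.4.** *Consider a family with mean at most $\nu/\delta$ and admissible predictors. For every $\theta\in\Theta$, the event*
$$\{t\notin G_\theta^-,\ i\ge2c,\ \psi_\theta>2\lambda\}$$
*has measure at most $5\delta$.*

*Proof.* Since $v\le3L$, the event is empty at the first grid point. Otherwise let $\theta^-$ be the preceding point, so that $\psi_{\theta^-}\ge\psi_\theta-3$.

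Suppose the measure exceeds $5\delta$. Discard the pieces in which the event has conditional probability below $\delta$, and restrict the others to the event. Renormalization raises $i$ by at most $\lambda$. Now multiply the weights by $\delta/2$. The result is a $\theta^-$-good family of mass greater than $2\delta^2$. Its mean is at most $\nu/2$ and vanishes on $G_\theta^-$. Adding it to $\mathcal F_{\theta^-}$ contradicts the choice of $(\mathcal Q,k)$. □

**Lemma 4.5.** *In both variants the following hold w.h.p., where $\theta$ is the parameter of the piece.*

(i) *If $z\ne\infty$, then $i\ge2c-O(\lambda)$ and $\psi_\theta\ge-2\Gamma$. In generation 0, $\psi_\theta\ge-O(\lambda)$.*

(ii) *If $\bar\iota>3c$, then $\theta\bar v-\bar\iota+(1-\theta)b\le O(\lambda)$. This remains true if the final piece is replaced by any refinement of it whose predictors are $k'$-extensions of its program.*

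*Proof.* (i) In generation 0, a vector from $\mathcal F_\theta$ is multiplied by $S$ and divided by a normalizing constant. The pieces for which this constant is below $\delta$ have total weight $O(L\lambda\delta)$. So the claims follow from goodness, (4.2), and $S\ge\delta$.

For a child, $\iota\ge3c-\log d$, which gives the bound on $i$. The children of pieces with $\beta_z<\delta$ have total weight at most $K\delta$. For any other child, let $a$ be the leg of $t$ that has the largest $\bar\iota$ among those kept by the parent $z$. Then
$$\nu_{z^+}(t)/\nu(t)\le e^{\bar\iota(a)}/\delta,$$
while the seed of variant I is at least $q(t)\bar q_z^\circ(a)/(d\,\bar q(a))$ at $t$. Since $a$ is not weak, (4.2) gives $\psi_\theta\ge-\Gamma-O(\lambda)$.

(ii) Take a piece of stage $u$. Divide its large variables with $\bar\rho_u\ge\delta\bar\nu$ into classes according to $\lfloor\bar\iota\rfloor$. W.h.p. $\bar\iota=O(L)$, so we may ignore the classes of $\bar\nu_z$-measure below $\delta$. For each other class $A$, form a piece with weight $p_z\bar\nu_z(A)$, vector $\rho_u\star\bar\nu_z(\cdot|A)$, and predictor $q\star\bar q_z$.

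The new pieces from stage $u$ have mean at most $\rho_u\langle(\bar\rho_u-\bar\rho_{u+1})/(\delta\bar\nu)\rangle$. Summing over $u$, the new family has mean at most $\nu/\delta$. By (4.3), its pieces with parameter $\theta$ put mass at most $\delta$ on $G_\theta^-$.

A term $t^*$ of a new piece is obtained by drawing $a\in A$, and then drawing a term from $\rho_u$ conditional on its random leg being $a$. With probability at least $1-\delta$, we have $\rho_u(t^*)\ge\delta^2\nu(t^*)$. In that case the new piece has $i=\bar\iota(a)+O(\lambda)$ and $v\ge\bar v(a)-\log d$ at $t^*$. Lemma 4.4 gives (ii). □

For $z\ne\infty$, let $\chi$ be the number of large legs of $t$. In generation 0, interpret $\langle1_{U_z}\rangle$ as $1/K$. Call $(z,t)$ *regular* if $\chi=2$ and $K\langle1_{U_z}\rangle_t\le1$, and *irregular* otherwise. Define
$$X=\iota-b-1-\log\langle1_{U_z}\rangle_t-K\big\langle1_{\rm large}\,(\bar\iota-b+\log K-e^{\bar\iota-\iota(t)})\big\rangle_t,$$
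$$\Lambda=(\ell_\nu(t)-l\lambda^2)^+,\qquad\Lambda'=(\ell_{\nu_z}(t)-(l+1)\lambda^2)^+ .$$

**Lemma 4.6.** *W.h.p., if $z\neq\infty$, then $X\ge(1-\xi)\Lambda'-\Lambda+\frac b4\,1_{\rm irregular}$.*

*Proof.* Put $\Delta=\ell_{\nu_z}(t)-\ell_\nu(t)$. By Lemma 4.3, $\Delta=\iota-K\langle\bar\iota\rangle_t+O(\lambda)$ w.h.p. Bounding the exponential in $X$ below by $1+\bar\iota-\iota$, and then by $0$, gives
$$X\ge(1-\chi/2)(\iota-b-1+\log K)-\log(K\langle1_{U_z}\rangle_t),\tag{4.6}$$
$$X\ge\Delta+(\chi/2-1)b+K\langle1_{\rm small}\,\bar\iota\rangle_t-O(\lambda).\tag{4.7}$$
W.h.p. every leg has $\bar\iota\ge\bar i\ge-\lambda$. Since $\bar\rho_u(U_z)\le e^{-3c}$, w.h.p. every leg in $U_z$ has $\bar\iota\ge3c-\lambda$. There are three cases.

If $(z,t)$ is regular, then (4.6) and (4.7) give $X\ge(\Delta-\lambda^2)^+\ge\Lambda'-\Lambda$.

Suppose that $\chi\ge3$, or that at least three legs lie in $U_z$. In the latter situation, either $\chi\ge3$ or some small leg has $\bar\iota\ge3c-\lambda$. So (4.7) gives $X\ge\Delta+b/2-O(\lambda)$. On the other hand, $\ell_{\nu_z}(t)\ge-\lambda$ gives $\Lambda'-\Lambda\le\Delta+\lambda+m\lambda^2$. This suffices because $b\gg m\lambda^2$.

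In the remaining case, $\chi\le1$ and $K\langle1_{U_z}\rangle_t\le1$. Then $X\ge c/2$ by (4.6) and Lemma 4.5(i), and $X\ge\Delta-2b$ by (4.7). Hence $X\ge\xi c/2+(1-\xi)\Delta^+-2b$. This suffices because $\xi c\gg b$. □

**4.4. The change of $B$ in one round.**

**Lemma 4.7.** *In at least one of the two variants,*
$$B(\nu,q)-\mathbf EB(\nu_z,q_z)\ge\mathbf E\big[1_{z\ne\infty}\,\kappa\,((1-\xi)\Lambda'-\Lambda)\big]-O(\lambda L^{-0.18}).$$

*Proof.* We omit errors whose weighted sum over all pieces is negligible. Write $\mathbf E_z$ for expectation conditional on a piece. Write $\mathbf E_u$ and $\mathbf P_u$ for the restrictions of $\mathbf E$ and $\mathbf P$ to a nonfinal stage $u$.

*Step 1: telescoping the gains.* Lemmas 2.2 and 3.1(i), with $\beta\log(\beta/y)\ge\beta-y$, give
$$\mathbf E_z[1_{\rm kept}\bar\gamma]\le\beta_z\mathbf E_{z^+}\gamma+\bar q_z(R_z)-\beta_z .$$
Lemma 4.2 gives
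$$\mathbf E_z[1_{\rm small}\bar\gamma]\le1-\bar q_z(R_z)-\bar\nu_z(\text{small}).$$
Therefore $\mathbf E_z\bar\gamma\le\beta_z\mathbf E_{z^+}\gamma+\mathbf E_z[1_{\rm lost}(\bar\gamma+1)]$. Since $p_{z^+}=K\beta_zp_z$, summing over the generations yields
$$\mathbf E_u[\gamma-K\bar\gamma]\ge\mathbf E_u[1_{\rm gen\,0}\,\gamma]-K\mathbf E_u[1_{\rm lost}(\bar\gamma+1)].\tag{4.8}$$

By Lemmas 4.3 and 4.5, w.h.p.
$$\gamma\ge\kappa(\iota-b)-O(\lambda/\theta)\ \text{ in generation }0,\qquad\bar\gamma\le\kappa(\bar\iota-b)+O(\lambda/\theta)\ \text{ on lost legs}.\tag{4.9}$$
In variant I, weak legs satisfy the stronger bound $\bar\gamma\le\kappa(\bar\iota-b)-\Gamma$ by definition.

*Step 2: telescoping the information.* Put $\omega_z=\mathbf E_z[\iota-\log\langle1_{U_z}\rangle]$. Lemma 2.2 and $-x\log x\le1-x$, applied at $x=K\beta_z$, give
$$K\beta_z(\omega_{z^+}-b)\le1+K\mathbf E_z[1_{\rm kept}(\bar\iota-b+\log K-1)].$$
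For every set $A$ of variables, direct summation shows that $\mathbf E_z[1_Ae^{\bar\iota-\iota}]\le\bar\nu_z(A)$. Using this for the kept and for the lost variables, we obtain
$$\omega_z-b-K\beta_z(\omega_{z^+}-b)-K\mathbf E_z[1_{\rm lost}(\bar\iota-b)]\ge\mathbf E_zX-K\bar\nu_z(\text{lost}).$$
Sum this over the generations and combine it with (4.8) and (4.9). The result is
$$\mathbf E_u[\gamma-K\bar\gamma]\ge\kappa\mathbf E_uX-O(\lambda/\theta)\big(\mathbf P_u(\text{gen }0)+\mathbf P_u(\text{lost})\big).\tag{4.10}$$
In variant I we may add $\Gamma\,\mathbf P_u(\text{weak})$ to the right side.

*Step 3: the boundary terms.* Let $\chi'$ be the number of kept legs, and let $P_g$ be the mass of generation $g$ in stage $u$. Then $P_{g+1}=\mathbf E_u[1_{{\rm gen}\,g}\,\chi'/2]$, with $P_r=0$. Since $\chi'\ge3$ implies irregularity,
$$P_{r-1}\le\frac1r\sum_gP_g+K\,\mathbf P_u(\text{irregular}).$$
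Also $\mathbf P_u(\text{lost})\le\mathbf P_u(\text{weak})+P_{r-1}$, and
$$P_0=\mathbf E_u[1-\chi'/2]\le\mathbf P_u(\text{irregular})+d\,\mathbf P_u(\text{lost}).$$
Insert these bounds and Lemma 4.6 into (4.10). The multiples of $\mathbf P_u(\text{irregular})$ are absorbed, because $\kappa b\gg\lambda/\theta$. Summed over the stages, the remaining error is
$$O(\lambda L^{0.3})\big(\mathbf P(\text{weak})+1/r\big).\tag{4.11}$$

*Step 4: the final piece.* We may assume $p_\infty\ge\delta$, since otherwise its contribution is negligible. Then all its variables are small, so $\mathbf E_\infty\bar\gamma\le0$ by Lemma 4.2 with $R=\emptyset$. The choice of its seed gives
$$p_\infty\mathbf E_\infty\gamma\ge p_\infty\log(p_\infty/|\pi_u|)\ge p_\infty-|\pi_u| .$$
This is at least $-1$ in variant I and at least $-2\tau$ in variant II.

*Step 5: choosing the variant.* Apply Lemma 4.3. If $\mathbf P(\text{weak})\le1/r$, use variant II, where (4.11) is $O(\lambda L^{-0.18})$. Otherwise use variant I. Then $\Gamma\,\mathbf P(\text{weak})\ge L^{0.02}$, and this term exceeds the sum of (4.11) and the additional error $K+1$. □

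From now on, each round uses the variant supplied by Lemma 4.7.

**Lemma 4.8.** *Up to a negligible error,*
$$p_\infty B(\nu_\infty,q_\infty)\ge-\mathbf E[1_{z=\infty}\,\kappa_l^*\Lambda]-p_\infty\,O(\lambda^2L^{-0.02}).$$

*Proof.* Again we may assume $p_\infty\ge\delta$. Put $s=\lceil L^{0.84}\rceil$, so that $2k(s)\le k'$. Take any refinement of the final piece by $k(s)$-extensions. Let $\bar i'$ and $\bar v'$ be its logarithmic ratios relative to that piece, and let $\mathbf E'$ be its expectation. Let $\zeta$ be the probability that $\bar i'>3c$. We omit errors that are negligible after multiplication by $p_\infty$.

Apply Lemma 4.2 with $\rho=\nu_\infty$, $\pi=q_\infty$, and $R=\emptyset$. It shows that the legs with $\bar i'\le3c$ contribute at most $\zeta$ to $\mathbf E'[\bar v'-\bar i']$. On the other legs, Lemma 4.5(ii) and (4.2) give
$$\bar v'-\bar i'\le\kappa_l^*(\bar i'-b)+O(\lambda).$$
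The log-sum inequality gives $\mathbf E'[1_{\bar i'>3c}\,\bar i']\le\mathbf E'\bar i'+\zeta$. Since $\kappa_l^*b\gg\lambda$, we conclude that $\mathbf E'[\bar v'-\bar i']\le\kappa_l^*\mathbf E'\bar i'$. Thus $p_\infty\bar V_{k(s)}(\kappa_l^*)$ is negligible for the final piece.

Lemma 4.1 with $\epsilon=\kappa_l^*/s$ now gives
$$B(\nu_\infty,q_\infty)\ge-\kappa_l^*\ell(\nu_\infty)-O(L^{-0.02}).$$
Finally, w.h.p. $\ell_{\nu_\infty}(t)\le\ell_\nu(t)+O(\lambda)\le\Lambda+O(m\lambda^2)$, and $\kappa_l^*m=O(L^{-0.02})$. □

**4.5. Iterating the rounds.** Start with the $k_0$-calibrated state $(\mu,q,\mathcal P)$. In round $l=0,\dots,m-1$, refine the current state and move to a random piece, stopping if it is final. Then draw $t$ from the last piece. Since every round is a refinement, the pair $(z,t)$ in each round has the law studied above, conditional on the state. We attach the index $l$ to the quantities of round $l$.

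**Lemma 4.9.** *W.h.p. a final piece is reached, and $\kappa_{l+1}\le(1-\xi)\kappa_l$ whenever rounds $l$ and $l+1$ both choose nonfinal pieces.*

*Proof.* For each nonfinal piece $z$ of round $l$, draw $e^c$ independent pieces from its refinement in round $l+1$. Average their probability vectors, and average their predictors. This defines a family for the state $(\nu,q,\mathcal P)$ of round $l$, with mean at most $\nu$. Its predictors are admissible, since they need at most $e^{31c}k_{l+2}\le k_{l+1}$ instructions beyond the program of $z$.

A term of this family can be drawn from a uniformly chosen member $z'$ of the sample. Then $(z,z',t)$ has the law of our process. At $t$, each of the other members has expected value $\nu_z(t)$. Suppose $z'$ is nonfinal. Since $i_{l+1}\ge2c-O(\lambda)$ w.h.p., Markov's inequality shows that the averaged piece has w.h.p.
$$i=i_l+i_{l+1}-c+O(1)\ge2c,\qquad v\ge v_l+v_{l+1}-c .$$
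By (4.3), w.h.p. $t\notin G^-_{\theta_l}$. Lemmas 4.4 and 4.5(i) therefore give
$$\theta_lv_{l+1}-i_{l+1}+(1-\theta_l)c\le2\Gamma+O(\lambda),\qquad \theta_{l+1}v_{l+1}-i_{l+1}+b\ge-2\Gamma .$$
Subtracting, we obtain $(\theta_{l+1}-\theta_l)v_{l+1}\ge(1-\theta_l)c/2$.

By Lemma 4.5(i), w.h.p. every nonfinal round has $v_l>0$. These numbers sum to at most $3L$, because their sum telescopes and $q\ge N^{-3}$. Hence
$$1-\theta_{l+1}\le(1-\theta_l)\Big(1-\frac{c}{2v_{l+1}}\Big)\le(1-\theta_l)(1-\xi),$$
which implies the assertion about $\kappa$.

Suppose that all $m$ rounds choose nonfinal pieces. Since $1-\theta\ge1/L$ on every grid, we get $\sum_{l\ge1}c/(2v_l)\le\log L$. The Cauchy–Schwarz inequality then gives
$$(m-1)^2\le\sum_{l\ge1}v_l\sum_{l\ge1}\frac1{v_l}\le\frac{6L\log L}{c}=O(L^{0.3}\log L),$$
contradicting $m=L^{0.16}$. □

*Proof of Theorem 3.1.* Let $J$ be the round that chooses the final piece, and put $\kappa_J=\kappa_J^*$. Paths without such a round contribute negligibly. Sum Lemmas 4.7 and 4.8 over the rounds, noting that $\Lambda'_l=\Lambda_{l+1}$. We obtain
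$$B(\mu,q)\ge\mathbf E\Big[-\kappa_0\Lambda_0+\sum_{l=1}^{J}\big((1-\xi)\kappa_{l-1}-\kappa_l\big)\Lambda_l\Big]-O(m\lambda L^{-0.18})-O(\lambda^2L^{-0.02}).$$
Here $\Lambda_0=0$, because $\ell_\mu=0$. By Lemma 4.9, the coefficients with $l<J$ are nonnegative w.h.p. The last one is nonnegative because $\kappa_J^*=(1-\xi)\kappa^*_{J-1}\le(1-\xi)\kappa_{J-1}$. Since every $\Lambda_l\ge0$, the theorem follows. □

### 5. Conclusion

For every fixed degree, nonnegative polynomial optimization over unit spheres can be approximated within a factor $1-o(1)$ in time $\exp(n^{o(1)})$. In comparable time, the bound of [2] is $n^{-(d-2)/4+o(1)}$; see Table 1. The result is asymptotic, and Algorithm 3.1 is not intended for practical computation, so we report no numerical experiments. The exponents $1/100$ and $9/10$ have not been optimized. We do not know whether an approximation scheme exists in quasi-polynomial time.
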